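# Shared reorthogonalization for the Gram–Schmidt process with a non-standard inner product

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thin QR factorization of an $m\times n$ matrix $Z$ in the inner product of a symmetric positive definite matrix $A$ can be computed with $n$ matrix-vector multiplications (MV) and $2mn^2$ flops. The loss of $A$-orthogonality then grows with the condition number of $A^{1/2}Z$. Reorthogonalization removes this growth but doubles the flops. We ask how much of this extra work is necessary, and show that $\ell$ consecutive columns can share one reorthogonalization. The resulting deterministic algorithm uses one precision, $n$ MV and, for $\ell\ll n\ll m$, about $(2+2/\ell)mn^2$ flops. Its loss of $A$-orthogonality is $\mathcal O(u)\kappa(A)$ provided that $u\kappa(A)K^\ell$ is sufficiently small, where $u$ is the unit roundoff and $K$ is $\kappa(A)^{1/2}\kappa(A^{1/2}Z)$ times a dimensional factor. We also prove a lower bound, under the standard rounding model, for deterministic algorithms composed of inner products, vector updates and MV. For $A=I$ and $\kappa(Z)\le u^{-\theta}$, with $0<\theta<1$ and $u\to0$, the two bounds place the leading cost of $\mathcal O(u)$ orthogonality in this class between $(2+\theta)mn^2$ and $(2+2\theta/(1-\theta))mn^2$.

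## 1 Introduction

Let $A\in\mathbb R^{m\times m}$ be symmetric positive definite (spd), and let $Z\in\mathbb R^{m\times n}$ have full column rank. We study the cost of computing

$$
Z=QR,\qquad Q^{\rm T}AQ=I_n, \tag{1}
$$

with $R$ upper triangular, in floating-point arithmetic. This factorization is a basic kernel of generalized eigensolvers, weighted least squares solvers and weighted Krylov methods.

Imakura and Yamamoto [1] estimated the minimal cost of the modified Gram–Schmidt (MGS) process for (1) as

$$
n\ \text{MV}+2mn^2\ \text{flops}, \tag{2}
$$

and attained it with their implementation MGS-HA. They bounded its loss of $A$-orthogonality by $\mathcal O(u)\kappa(A)\kappa(A^{1/2}Z)$. They also observed that it can be more accurate than the costlier naive implementation, and conjectured the bound $\mathcal O(u)(\kappa(A)+\kappa(A^{1/2}Z))$. So accuracy need not rise with cost, and it is natural to ask: *how far above (2) must one go to remove $\kappa(A^{1/2}Z)$ from the bound altogether?*

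Several methods remove it at a substantial price. Classical Gram–Schmidt with reorthogonalization (CGS2) has loss $\mathcal O(u)\kappa(A)$ and takes $4mn^2$ flops [2]. Cholesky QR after a Euclidean Householder factorization [3], CholeskyQR2 [4] and Householder-type methods [5] are no cheaper. Cholesky QR with an LU or randomized preconditioner takes $3mn^2$ flops [6, 7], and recent work moves part of the preconditioning to a lower precision [8, 9]. Selective reorthogonalization [10] and the low-rank correction of Giraud, Gratton and Langou [11] are cheap when few columns suffer cancellation or few singular values are small, but not in general. Apart from methods based on fast matrix multiplication [12], we know of none that guarantees this accuracy with fewer than $3mn^2$ flops, even for $A=I$ and $\kappa(Z)\le u^{-1/100}$.

We show that the extra cost can be made proportional to the fraction of the working digits consumed by the conditioning. The idea is to alter the Gram–Schmidt recurrence so that the rounding errors of $\ell$ consecutive columns become larger, but parallel. One reorthogonalization then corrects all $\ell$ columns. The algorithm, CGS-SR, has leading cost

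$$
n\ \text{MV}+(2+2/\ell)\,mn^2\ \text{flops}.
$$

Its loss of $A$-orthogonality is $\mathcal O(u)\kappa(A)$ under a hypothesis involving the $\ell$-th power of a condition number (Corollary 1). The saving therefore applies to moderately ill-conditioned problems. For large $\ell$, the methods above tolerate larger condition numbers.

We also show that extra work of this order is necessary, as $u\to0$, for deterministic algorithms built from vector operations (Theorem 2 and Corollary 2). The closest lower bound that we know [13] concerns exact arithmetic and does not involve conditioning. We make no claim about the conjecture of [1], which concerns a different algorithm.

Section 2 derives the algorithm, Section 3 proves its error bounds, and Section 4 gives the lower bound. Section 5 lists what remains open.

We write $\|x\|_A=(x^{\rm T}Ax)^{1/2}$, and use $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the 2-norm and the Frobenius norm. The 2-norm condition number is $\kappa(\cdot)$, and $\sigma$ is the smallest singular value of $A^{1/2}Z$. The symbol $\mathcal O(\xi)$ denotes a term of norm at most $\xi$ times a fixed polynomial in $m$ and $n$. In operation counts, $O(\cdot)$ hides only an absolute constant.

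## 2 An implementation with shared reorthogonalization

Suppose that $k$ columns have been processed and have produced $Q\in\mathbb R^{m\times k}$. We denote the next $\ell$ columns of $Z$ by $z_1,\dots,z_\ell$ and call them a block. Sections 2.1 and 2.2 motivate the algorithm, and there we treat $Q$ as exactly $A$-orthonormal.

### 2.1 Reorthogonalization of every column

Let $v_j$ be the result of orthogonalizing $z_j$ against the provisional vectors $y_1,\dots,y_{j-1}$ of the same block. The usual Gram–Schmidt step continues with

$$
h_j=Q^{\rm T}Av_j,\qquad \rho_jy_j=v_j-Qh_j,\qquad \|y_j\|_A=1.
$$

The defect $s_j=Q^{\rm T}Ay_j$ then satisfies $\rho_js_j=f_j$, where $f_j$ collects the rounding errors of the step. Cancellation makes $\rho_j$ small and $s_j$ large. Since $f_1,\dots,f_\ell$ are unrelated, each $s_j$ has to be computed and removed separately, at a cost of $4mk$ flops per column.

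### 2.2 Reduction of the defect to rank one

Choose $\tau$ larger than the $A$-norms of the columns, put $y_0=0$, and replace the step by

$$
h_j=Q^{\rm T}A(v_j+\tau y_{j-1}),\qquad \rho_jy_j=v_j-Qh_j .
$$

In exact arithmetic nothing changes, because $Q^{\rm T}Ay_{j-1}=0$. With rounding errors, the defects are now coupled:

$$
\tau s_{j-1}+\rho_js_j=f_j. \tag{3}
$$

Read forward, (3) is unstable: each step multiplies the defect by $\tau/\rho_j$. This limits the block length. Read backward, it is a contraction:

$$
s_{j-1}=-(\rho_j/\tau)s_j+f_j/\tau .
$$

The term $f_j/\tau$ is at the level of roundoff, with no division by $\rho_j$. Hence, to that level,

$$
[s_1,\dots,s_\ell]\approx s_\ell a^{\rm T},\qquad a_\ell=1,\quad a_{j-1}=-(\rho_j/\tau)a_j .
$$

The vector $a$ is known. It is therefore enough to reorthogonalize $y_\ell$, and to subtract multiples of the same correction from the other columns.

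Two earlier ideas are related. In [11], a low-rank correction is used when the defect already has low numerical rank, whereas (3) forces it to have low rank. Delayed reorthogonalization [14] combines the second projection of one column with the first projection of the next. It projects two vectors, so it saves synchronizations but not flops. We project a single linear combination of the two.

### 2.3 An $n$-MV implementation: CGS-SR

As in MGS-HA [1], we obtain $x_j=Ay_j$ by scaling the product that gives $\rho_j$. These vectors are stored in a matrix $P$ and are never corrected. Instead, we keep a small triangular matrix $N$ such that the provisional vectors of the completed blocks are the columns of $QN$. Then $Q^{\rm T}Ag=N^{-\rm T}P^{\rm T}g$ for every $g$. Each corrected block is finished by a Cholesky step, whose Gram matrix comes from the Pythagorean identity as in [14, 15].

Below, $Y_j=[y_1,\dots,y_j]$, $X_j=[x_1,\dots,x_j]$, $Y=Y_\ell$, $X=X_\ell$ and $H=[h_1,\dots,h_\ell]$. The upper triangular matrix $T$ has $j$-th column $(t_j^{\rm T},\rho_j,0,\dots,0)^{\rm T}$.

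**Algorithm 1 (CGS-SR: classical Gram–Schmidt with shared reorthogonalization).**

**Input:** $Z$, an spd matrix $A$, and $\tau>0$. **Output:** $Q$ and $R$.

1. Start with empty $Q,P,N,R$. **For** each block $[z_1,\dots,z_\ell]$ of $Z$:
2. $\quad y_0=0$
3. $\quad$**for** $j=1,\dots,\ell$:
4. $\qquad t_j=X_{j-1}^{\rm T}z_j,\quad v_j=z_j-Y_{j-1}t_j$
5. $\qquad h_j=N^{-\rm T}\big(P^{\rm T}(v_j+\tau y_{j-1})\big),\quad w_j=v_j-Qh_j$
6. $\qquad \boxed{x=Aw_j}$
7. $\qquad \rho_j=\sqrt{w_j^{\rm T}x},\quad y_j=w_j/\rho_j,\quad x_j=x/\rho_j$
8. $\quad$**end for**
9. $\quad s=N^{-\rm T}(P^{\rm T}y_\ell),\quad c=Qs$
10. $\quad a_\ell=1,\quad a_{j-1}=-(\rho_j/\tau)a_j\quad(j=\ell,\dots,2)$
11. $\quad U=\operatorname{chol}\big(Y^{\rm T}X-(s^{\rm T}s)aa^{\rm T}\big)$, using the upper triangle
12. $\quad Q_+=(Y-ca^{\rm T})U^{-1}$
13. $\quad Q\leftarrow[Q,Q_+],\quad P\leftarrow[P,X],\quad N\leftarrow\begin{bmatrix}N&sa^{\rm T}\\0&U\end{bmatrix},\quad R\leftarrow\begin{bmatrix}R&H+sa^{\rm T}T\\0&UT\end{bmatrix}$

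Inverses are applied by substitution.

**Proposition 1.** *If all blocks have length $\ell$, except possibly a shorter last one, Algorithm 1 costs*

$$
n\ \text{MV}+(2+2/\ell)\,mn^2+O(mn\ell+n^3)\ \text{flops}.
$$

*Proof.* Line 6 is executed once per column. A block of length $\ell'$ applies each of $P^{\rm T}$ and $Q$ exactly $\ell'+1$ times, which takes at most $4mk(\ell'+1)$ flops. Summed over the blocks, $\sum k\ell'\le n^2/2$ and $\sum k\le n^2/(2\ell)+n$. The other operations on long vectors take $O(m\ell^2)$ flops per block. The operations on small matrices take $O(n^3)$ flops in total. ∎

## 3 Analysis of error bounds

We use the standard model: each arithmetic operation and square root has relative error at most $u$, and there is no overflow or underflow. We need the following consequences [16, Chapters 3, 8 and 10].

- A computed product $FG$ has error $\mathcal O(u\|F\|\|G\|)$.
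- Substitution with a triangular matrix $F$ is exact for a matrix $F+\mathcal O(u\|F\|)$.
- For sufficiently small $u$, the Cholesky factorization of a symmetric $F$ with $\|F-I\|\le1/10$ runs to completion, with $U^{\rm T}U=F+\mathcal O(u)$.

From here on, the symbols of Algorithm 1 denote computed quantities. We put

$$
\mu=\frac1{50\sqrt n},\qquad \varepsilon=p(m,n)\,u\,\kappa(A),
$$

where $p$ is a fixed polynomial, large enough for Lemmas 1 and 2. Throughout this section we assume

$$
\|z\|_A\le\mu\tau\ \text{ for every column }z\text{ of }Z,\qquad \varepsilon\le\mu^2. \tag{4}
$$

To follow constants through the induction, we write $\langle\xi\rangle$ for a term $F$ with $\|F\|_{\rm F}\le\xi$, and $\langle\xi\rangle_A$ for a term with $\|A^{1/2}F\|_{\rm F}\le\xi$. No higher-order terms are dropped.

### 3.1 Local errors

Let $V_j=[Q,Y_j]$. We call the run *regular* up to a given point if all quantities formed before that point satisfy

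$$
\|V^{\rm T}AV-I\|_{\rm F}\le\tfrac1{50}\quad(V=Q\text{ or }V_j),\qquad \|N-I\|_{\rm F}\le\tfrac1{10},\qquad 0<\rho_j\le\tfrac{\tau}{10}.
$$

**Lemma 1.** *If the run is regular up to the start of step $j$ of a block, then*

$$
v_j=(I-Y_{j-1}Y_{j-1}^{\rm T}A)z_j+\langle\varepsilon\tau\rangle_A,\qquad
h_j=Q^{\rm T}A(v_j+\tau y_{j-1})+\langle\varepsilon\tau\rangle . \tag{5}
$$

*If also $w_j\ne0$, then $\rho_j>0$ and*

$$
\rho_jy_j=v_j-Qh_j+\langle\varepsilon\tau\rangle_A,\qquad \|y_j\|_A^2=1+\langle\varepsilon\rangle . \tag{6}
$$

*If the run is regular up to line 9, then lines 9–12 run to completion, $\|a\|\le1.01$, and*

$$
s=Q^{\rm T}Ay_\ell+\langle\varepsilon\rangle,\qquad a_{j-1}=-(\rho_j/\tau)a_j+\langle\varepsilon\rangle, \tag{7}
$$

$$
U^{\rm T}U=Y^{\rm T}AY-(s^{\rm T}s)aa^{\rm T}+\langle\varepsilon\rangle,\qquad
Q_+=(Y-Qsa^{\rm T})U^{-1}+\langle\varepsilon\rangle_A . \tag{8}
$$

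*Proof.* Write $\kappa=\kappa(A)$. The model and the statements are invariant under $A\to\alpha A$, $\tau\to\sqrt\alpha\,\tau$, so we may assume $\lambda_{\min}(A)=1$. Then

$$
\|g\|\le\|g\|_A\le\kappa^{1/2}\|g\|,\qquad \|Ag\|\le\kappa^{1/2}\|g\|_A
$$

for all $g$. In particular, $\|Q\|,\|Y_j\|\le2$ in a regular run. Moreover, a computed linear combination $\sum\alpha_ig_i$ has an error of $A$-norm $\mathcal O(u\kappa\sum|\alpha_i|\|g_i\|_A)$.

Line 6 gives $x=Aw_j+\mathcal O(u\kappa\|w_j\|)$. For $w_j\neq0$, line 7 therefore gives

$$
\rho_j=\|w_j\|_A(1+\mathcal O(u\kappa)),\qquad \|y_j\|_A=1+\mathcal O(u\kappa),\qquad x_j=Ay_j+\mathcal O(u\kappa). \tag{9}
$$

Consequently, for every vector $g$,

$$
\mathrm{fl}(x_j^{\rm T}g)=y_j^{\rm T}Ag+\mathcal O(u\kappa\|g\|_A). \tag{10}
$$

Next consider a completed block of a regular run, and put

$$
M=\begin{bmatrix}I&\mathrm{fl}(sa^{\rm T})\\0&U\end{bmatrix}.
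$$

The last block column of $M$ is part of the updated $N$, so $\|M-I\|_{\rm F}\le1/10$. Thus $\|s\|\|a\|\le 2$ and $\|U\|\le2$. Lines 9 and 12 give

$$
Y=Qsa^{\rm T}+Q_+U+\mathcal O(u)\big(\|Y\|+\|[Q,Q_+]\|\big).
$$

This implies $\|Y\|\le2\|[Q,Q_+]\|$, and hence

$$
[Q,Y]=[Q,Q_+]M+\mathcal O\big(u\|[Q,Q_+]\|\big). \tag{11}
$$

By (11), the provisional vectors of all completed blocks form the matrix $QN+\mathcal O(u)$. With (10), we get $\mathrm{fl}(P^{\rm T}g)=N^{\rm T}Q^{\rm T}Ag+\mathcal O(u\kappa\|g\|_A)$. Since $\|N-I\|\le1/10$, substitution gives

$$
\mathrm{fl}\big(N^{-\rm T}(P^{\rm T}g)\big)=Q^{\rm T}Ag+\mathcal O(u\kappa\|g\|_A). \tag{12}
$$

By (4), (10) and (12), the norms $\|t_j\|$, $\|v_j\|_A$, $\|h_j\|$ and $\|w_j\|_A$ are $\mathcal O(\tau)$. Relations (5)–(7), with $\mathcal O(u\kappa)$ in place of $\varepsilon$, now follow from (9), (10), (12) and the bound for linear combinations. For $a$ we use $|a_{j-1}|\le(1+u)^2|a_j|/10$, which also gives $\|a\|\le1.01$.

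By (10), the symmetric matrix factored in line 11 is $Y^{\rm T}AY-(s^{\rm T}s)aa^{\rm T}+\mathcal O(u\kappa)$. It lies within $1/10$ of $I$, because $\|s\|\le1/50+\mathcal O(u\kappa)$. The factorization therefore succeeds with $\|U\|,\|U^{-1}\|\le2$, and (8) follows in the same form.

These estimates use earlier steps only through regularity and the local relations (9) and (11). Their polynomial factors thus do not grow from step to step. We choose $p$ to dominate all of them. ∎

### 3.2 Upper bound of representation error

**Lemma 2.** *If the run is regular through the end of a block, the columns $Z'$ processed so far satisfy*

$$
Z'=QR+\mathcal O(u\|Q\|\|R\|).
$$

*If it is regular up to the start of step $j$ of a block, then $\rho_j\ge\sigma-\varepsilon\tau$.*

*Proof.* For one block, let $Z_+=[z_1,\dots,z_\ell]$ and $C=\begin{bmatrix}H\\T\end{bmatrix}$. Lines 4, 5 and 7 give

$$
Z_+=[Q,Y]C+\mathcal O(u)\big(\|Z_+\|+\|[Q,Y]\|\|C\|\big), \tag{13}
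$$

whatever the accuracy of the coefficients in $C$. The term $\|Z_+\|$ can be absorbed by using (13) itself. The new columns of $R$ are $R_+=MC+\mathcal O(u\|C\|)$, so $\|C\|\le2\|R_+\|$. Substituting (11) into (13) and collecting the blocks proves the first claim.

For the second claim, normalize $A$ as before, and let $Z'$ consist of the columns of $Z$ up to and including $z_j$. The first claim and the columnwise form of (13) give

$$
Z'+F=[Q,Y_{j-1},w_j]\,R' .
$$

Here $R'$ is nonsingular and upper triangular, and its last diagonal entry is $1$. Its other entries are $\mathcal O(\tau)$, so $\|A^{1/2}F\|=\mathcal O(u\kappa(A)\tau)$. Thus $w_j=(Z'+F)g$ for a vector $g$ whose last entry is $1$, and $\|w_j\|_A\ge\sigma-\|A^{1/2}F\|$. The claim follows from (9) and $\sigma\le\tau$. ∎

### 3.3 Upper bound of loss of $A$-orthogonality

Within a block, define the growth factors

$$
G_0=1,\qquad G_j=\prod_{i=1}^j\frac{2\tau}{\rho_i},
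$$

with $G_j=\infty$ if some $\rho_i$ vanishes. In the next theorem the block lengths are arbitrary, and they may be chosen during the run.

**Theorem 1.** *Assume (4), and suppose that*

$$
\varepsilon\,G_j\le\mu^2\qquad\text{at every step of every block.} \tag{14}
$$

*Then Algorithm 1 runs to completion, and*

$$
\|Q^{\rm T}AQ-I_n\|_{\rm F}\le20\sqrt n\,\varepsilon=\mathcal O(u)\kappa(A),\qquad
\|Z-QR\|=\mathcal O(u)\|Q\|\|R\| .
$$

*Proof.* Put $\omega=\varepsilon/\mu=50\sqrt n\,\varepsilon$ and $\Omega=Q^{\rm T}AQ-I$. We prove by induction over the blocks that, after $k$ columns, the run is regular and

$$
\|\Omega\|_{\rm F}\le20\sqrt k\,\varepsilon,\qquad \|N-I\|_{\rm F}\le3\sqrt k\,\mu . \tag{15}
$$

These bounds imply $\|\Omega\|_{\rm F}\le\omega\le\mu\le1/50$ and $\|N-I\|_{\rm F}\le1/10$. They are trivial for $k=0$. Assume them at the start of a block, and put $s_j=Q^{\rm T}Ay_j$.

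*Step 1: forward growth.* We show by induction on $j$ that the run stays regular and that

$$
\delta_j:=\|V_j^{\rm T}AV_j-I\|_{\rm F}\le\omega G_j\le\mu . \tag{16}
$$

The last inequality is (14), and the case $j=0$ follows from (15). For the step from $j-1$ to $j$, put $\delta=\omega G_{j-1}$. Regularity gives $G_{j-1}\ge1$, so $\varepsilon\le\mu\delta$.

Since $\delta_{j-1}\le1/50$, we have $\|A^{1/2}V_{j-1}\|\le1.01$, and the operator $I-Y_{j-1}Y_{j-1}^{\rm T}A$ does not increase $A$-norms. Also $\|s_{j-1}\|\le\delta\le\mu$. Hence (4)–(6) give, in turn,

$$
\|v_j\|_A\le1.02\mu\tau,\qquad \|h_j\|\le3\mu\tau,\qquad \rho_j\le5\mu\tau\le\tau/10 .
$$

Multiply the first relation in (6) by $Q^{\rm T}A$ and insert the expression for $h_j$ from (5). This gives

$$
\rho_js_j=-\tau s_{j-1}-\Omega h_j+\langle2.01\,\varepsilon\tau\rangle .
$$

Since $\|\Omega h_j\|\le3\mu\omega\tau=3\varepsilon\tau$, we obtain the precise form of (3):

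$$
\tau s_{j-1}+\rho_js_j=\langle6\varepsilon\tau\rangle . \tag{17}
$$

Multiplying by $Y_{j-1}^{\rm T}A$ instead gives

$$
\rho_jY_{j-1}^{\rm T}Ay_j=(I-Y_{j-1}^{\rm T}AY_{j-1})Y_{j-1}^{\rm T}Az_j-Y_{j-1}^{\rm T}AQh_j+\langle2.02\,\varepsilon\tau\rangle .
$$

The norm of the right-hand side is at most $(1.01+3+2.02)\mu\delta\tau\le7\mu\delta\tau$. Together with (17), this yields

$$
\rho_j\|V_{j-1}^{\rm T}Ay_j\|\le(1+13\mu)\delta\tau\le1.26\,\delta\tau .
$$

Since $\tau/\rho_j\ge10$, it follows that

$$
\delta_j\le\delta+1.26\sqrt2\,\delta\frac{\tau}{\rho_j}+\varepsilon\le\frac{2\tau}{\rho_j}\,\delta=\omega G_j .
$$

This proves (16), and the run is regular up to line 9.

*Step 2: backward contraction.* By (7) and (16), $\|s\|\le1.02\mu$. Put $d_j=s_j-a_js$. Relations (7) and (17) give

$$
d_\ell=\langle\varepsilon\rangle,\qquad d_{j-1}=-(\rho_j/\tau)d_j+\langle7\varepsilon\rangle .
$$

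Because $\rho_j/\tau\le1/10$, we have $\|d_j\|\le8\varepsilon$ for all $j$. With $B=sa^{\rm T}$ and $D=[d_1,\dots,d_\ell]$, this says

$$
Q^{\rm T}AY=B+D,\qquad \|B\|_{\rm F}\le1.04\mu,\qquad \|D\|_{\rm F}\le8\sqrt\ell\,\varepsilon . \tag{18}
$$

The bound on $D$ does not involve the growth factors.

*Step 3: the corrected block.* Let $Y'=Y-QB$, formed exactly. By (18),

$$
Q^{\rm T}AY'=D-\Omega B=\langle10\sqrt\ell\,\varepsilon\rangle
$$

and

$$
Y'^{\rm T}AY'=Y^{\rm T}AY-B^{\rm T}B-B^{\rm T}D-D^{\rm T}B+B^{\rm T}\Omega B .
$$

The last three terms have total norm at most $32\mu\sqrt\ell\,\varepsilon+4\mu^2\omega\le\sqrt\ell\,\varepsilon$. Hence (8) gives

$$
Y'^{\rm T}AY'=U^{\rm T}U+\langle2\sqrt\ell\,\varepsilon\rangle .
$$

It also gives $\|U^{\rm T}U-I\|_{\rm F}\le\mu+4\mu^2+\varepsilon\le1.1\mu$, so $\|U^{-1}\|\le1.02$. From $Q_+=Y'U^{-1}+\langle\varepsilon\rangle_A$ we conclude that

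$$
\|Q^{\rm T}AQ_+\|_{\rm F}\le12\sqrt\ell\,\varepsilon,\qquad
\|Q_+^{\rm T}AQ_+-I\|_{\rm F}\le5\sqrt\ell\,\varepsilon .
$$

Appending $Q_+$ therefore increases $\|\Omega\|_{\rm F}^2$ by at most $(2\cdot144+25)\ell\varepsilon^2\le400\,\ell\varepsilon^2$.

Finally, $U$ is upper triangular with positive diagonal, so $|U-I|\le|U-U^{-\rm T}|$ entrywise. Thus

$$
\|U-I\|_{\rm F}\le\|U^{-\rm T}(U^{\rm T}U-I)\|_{\rm F}\le2\mu .
$$

The stored copy of $B$ also has norm at most $2\mu$, so $\|N-I\|_{\rm F}^2$ increases by at most $8\mu^2$. This proves (15) for $k+\ell$ and completes the induction. The representation error is given by Lemma 2. ∎

Condition (14) is stated in terms of computed quantities. It has the following a priori form.

**Corollary 1.** *Assume (4), let every block have length at most $\ell$, and suppose that*

$$
\varepsilon\,(3\tau/\sigma)^\ell\le\mu^2 . \tag{19}
$$

*Then the conclusions of Theorem 1 hold. In particular, with $\tau=50\sqrt n\,\|A\|_\infty^{1/2}\max_j\|z_j\|$, the maximum being over all columns of $Z$, they hold whenever*

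$$
2500\,n\,p(m,n)\,u\,\kappa(A)\,K^\ell\le1,\qquad K=150\,m^{1/4}n^{1/2}\,\kappa(A)^{1/2}\kappa(A^{1/2}Z).
$$

*Proof.* Condition (19) implies $\varepsilon\tau\le\sigma/3$. The proof of Theorem 1 uses (14) at step $j$ only after regularity up to the start of that step has been established. At that point Lemma 2 gives $\rho_j\ge2\sigma/3$. Hence $G_j\le(3\tau/\sigma)^j$, and (14) holds.

The particular case follows from $\|A\|\le\|A\|_\infty\le\sqrt m\,\|A\|$ and $\|A\|^{1/2}\|Z\|\le\kappa(A)^{1/2}\|A^{1/2}Z\|$. ∎

The block length can also follow the cancellation that actually occurs. Assume (4) and $L:=\mu^2\sigma/(3\varepsilon\tau)>1$, and close each block as soon as $G_j>L$. The same argument shows that (14) holds. Every block except the last has a growth factor above $L$, and line 9 is empty in the first block. The number of reorthogonalizations against earlier blocks is therefore at most

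$$
\frac{1}{\log L}\sum_{\text{all columns}}\log\frac{2\tau}{\rho_j}.
$$

Selective reorthogonalization [10] acts on every column that loses a fixed number of digits. Here the lost digits accumulate, and one reorthogonalization is performed for every $\log_{10}L$ of them.

## 4 Lower bound of the computational cost

### 4.1 Vector algorithms

We call a deterministic algorithm a *vector algorithm* if it handles vectors of length $m$ only through inner products $g^{\rm T}g'$, updates $g+\alpha g'$ and MV. The operands are the zero vector, the columns of $Z$ and the results of earlier operations. The columns of the output $Q$ are among these vectors. The coefficients $\alpha$ and the returned inner products are machine numbers of $b$ bits.

Each inner product and each update is charged $2m$ flops, with scaling counted as an update. Branching and scalar computation are free and may use any precision.

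This class contains CGS and MGS, their reorthogonalized variants, the implementations of [1], Cholesky QR and its repetitions, and Algorithm 1. It does not contain methods that address individual rows, such as Householder QR and sketching, or methods based on fast matrix multiplication.

In the *ideal run* of a vector algorithm, updates and MV are exact, and each inner product is computed exactly and rounded once. The standard model allows this run, barring overflow and underflow, and does not require the entries of $Z$ to be machine numbers. An error bound proved from that model must therefore hold for the ideal run on real inputs.

### 4.2 The number of inner products and updates

The next proof is a counting argument of the kind used in circuit complexity [17], combined with a volume estimate.

**Theorem 2.** *Let $A=I_m$, $\chi\ge3$ and $0<\eta\le1/2$. Suppose that, for every real $Z$ with $\|Z\|\le3/2$ and $\kappa(Z)\le\chi$, the ideal run of a vector algorithm uses at most $n_{\rm ip}$ inner products and $n_{\rm up}$ updates, and returns $Q$ with $\|Q^{\rm T}Q-I\|\le\eta$. Then*

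$$
b\,n_{\rm ip}\ge\Lambda,\qquad b\,n_{\rm up}+(2n_{\rm up}+n)\log_2(n_{\rm up}+n+1)\ge\Lambda, \tag{20}
$$

*where*

$$
\Lambda=\frac{n(n-1)}2\log_2\frac1{8n\eta}+\Big\lfloor\frac{n^2}4\Big\rfloor\log_2\frac\chi3 .
$$

*If the assumption is made only for those $Z$ whose first $k$ columns are orthonormal, then (20) holds with*

$$
\Lambda=k(n-k)\log_2\frac{\chi}{24n\eta}.
$$

*Proof.* For $A=I$, an MV only copies a vector. In the ideal run the output is $Q=ZC$, where $C\in\mathbb R^{n\times n}$ is determined by the list of updates and the choice of output vectors.

The run is determined by the values of its inner products, so at most $2^{bn_{\rm ip}}$ matrices $C$ occur. Alternatively, put $\nu=n_{\rm up}+n+1$. Each update is specified by two operands and one coefficient, so at most $(2^b\nu^2)^{n_{\rm up}}\nu^n$ matrices $C$ occur. It remains to show that at least $2^\Lambda$ are needed.

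Let $k=\lfloor n/2\rfloor$. Consider $Z=\begin{bmatrix}R\\0\end{bmatrix}$ with $R$ upper triangular and

$$
r_{ii}=\begin{cases}1,&i\le k,\\3/\chi,&i>k,\end{cases}\qquad |r_{ij}|\le\frac{r_{ii}}{2n}\quad(i<j).
$$

Then $R=\operatorname{diag}(r_{ii})(I+E)$ with $\|E\|\le1/2$, so $\|Z\|\le3/2$ and $\kappa(Z)\le\chi$. The free entries range over a box of volume $\prod_{i<j}(r_{ii}/n)$.

Fix $C$, and suppose that it gives loss at most $\eta$ for two members $R_0$ and $R$ of this family. The singular values of $R_0C$ and $RC$ lie in $[\sqrt{1-\eta},\sqrt{1+\eta}]$. The unit upper triangular matrix

$$
W=RR_0^{-1}=(RC)(R_0C)^{-1}
$$

therefore has norm at most $\sqrt{(1+\eta)/(1-\eta)}\le1+2\eta$. Its principal submatrix on the indices $i<j$ has norm at least $1+|w_{ij}|/2$. Hence $|w_{ij}|\le4\eta$.

For fixed $R_0$, the map from $(w_{ij})_{i<j}$ to the strictly upper triangular entries of $R=WR_0$ is affine and triangular, with determinant $\prod_{i<j}r_{jj}$. The members served by one $C$ thus occupy a volume of at most $\prod_{i<j}(8\eta\,r_{jj})$. Covering the box requires at least

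$$
\prod_{i<j}\frac{r_{ii}}{8n\eta\,r_{jj}}=(8n\eta)^{-n(n-1)/2}(\chi/3)^{k(n-k)}=2^\Lambda
$$

matrices $C$.

For the last claim, use the given $k$, vary only the entries with $i\le k<j$, and set the other off-diagonal entries to zero. The same computation applies, with the products taken over these $k(n-k)$ pairs. ∎

### 4.3 Comparison of the two bounds

**Corollary 2.** *Let $A=I_m$, and fix $m$, $n$ and $0<\theta<1$. Let $u\to0$ with word length $b=(1+o(1))\log_2(1/u)$. Consider the task of guaranteeing $\|Q^{\rm T}Q-I\|=\mathcal O(u)$ for all $Z$ with $\kappa(Z)\le u^{-\theta}$.*

1. *Every vector algorithm whose ideal run meets this guarantee needs at least $(2+\theta)mn^2-O(mn)$ flops in the worst case.*
2. *Under the standard model, Algorithm 1 with $\ell=\lceil1/\theta\rceil-1$ meets it for all sufficiently small $u$. Its vector operations take at most*

$$
\Big(2+\frac{2\theta}{1-\theta}\Big)mn^2+O(mn/\theta)\ \text{flops}.
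$$

*Proof.* Take $\chi=u^{-\theta}$ and $\eta=\mathcal O(u)$ in Theorem 2, and divide (20) by $b$. Both $n_{\rm ip}$ and $n_{\rm up}$ are then at least

$$
n(n-1)/2+\theta\lfloor n^2/4\rfloor-o(1).
$$

For $n_{\rm up}$, note that either $n_{\rm up}\ge n^2$, in which case the bound is immediate, or the logarithmic term in (20) is bounded independently of $u$. This proves the first claim.

For the second, $n$ inner products provide a $\tau$ that satisfies (4) with $\tau/\sigma=\mathcal O(u^{-\theta})$. Since $\ell\theta<1$, condition (19) holds for small $u$. The cost follows from Proposition 1 and $1/\ell\le\theta/(1-\theta)$. ∎

For small $\theta$ and large $n$, the excess over (2) is thus determined up to a factor of about two.

For a single block step, the leading term is optimal. Suppose that $\ell$ columns are appended to $k$ orthonormal ones. In the same limit, the last part of Theorem 2 requires $(1+\theta)k\ell-o(1)$ inner products and as many updates. A block step of Algorithm 1, started with $P=Q$ and $N=I$, uses $(\ell+1)k+O(\ell^2)$ of each and is valid for every $\theta<1/\ell$. As $\theta\uparrow1/\ell$, the lower bound tends to $(\ell+1)k$. No vector algorithm that is valid on the same range can therefore reduce the coefficient of $k$.

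## 5 Conclusions

Adding a multiple of the previous vector to the argument of each projection makes the orthogonality defect of a block rank one, up to roundoff. One reorthogonalization then serves the whole block. Under conditions (4) and (19), CGS-SR has loss of $A$-orthogonality $\mathcal O(u)\kappa(A)$, with $n$ MV and $(2+2/\ell)mn^2$ flops to leading order. For vector algorithms, with $A=I$, $\kappa(Z)\le u^{-\theta}$, large $n$ and $u\to0$, extra work of order $\theta mn^2$ is both necessary and sufficient.

We have not closed the gap between $\theta$ and $2\theta/(1-\theta)$ for the complete factorization. We have also not treated implementations such as MGS-HP [1], which perform all MV in one block product. The constants in Section 3 are not optimized, and we report no numerical experiments, so the best practical choices of $\tau$ and $\ell$ remain to be determined.
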